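\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[mathscr]{eucal}

\newcommand{\Part}{\mathscr{P}}
\newcommand{\RP}{R_{\Part}}
\newcommand{\QP}{Q_{\Part}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rk}{\operatorname{rk}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Dichotomy for Quantum Speedups in\\ Learning Partitions of a Concept Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which concept classes have a property that quantum membership queries can
determine superpolynomially faster than classical ones? We study the classes
defined by conjunctions of constraints, with existential quantifiers, from a
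fixed finite language $\Gamma$ over a finite alphabet, and we settle the
question for every such $\Gamma$. Let $n$ be the logarithm of the number of
possible queries.

\smallskip
\noindent\textbullet\quad If $\Gamma$ has a near-unanimity polymorphism, then
for every class it defines and every partition of that class, the randomized
and quantum query complexities of finding the piece that contains the target
satisfy $R=O(nQ^c)$. The exponent $c$ depends only on $\Gamma$.

\smallskip
\noindent\textbullet\quad Otherwise $\Gamma$ defines classes with two-piece
partitions for which $Q=O(n\log n)$ and $R=2^{\Omega(n)}$.

\smallskip
\noindent\textbullet\quad The first statement becomes false for deterministic
classical learners, already for a Boolean language.

\smallskip
\noindent By a theorem of Barto, it is decidable which of the two cases holds.
\end{abstract}

\noindent{\small Keywords: quantum query complexity, computational learning
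theory, promise problems, polymorphisms}

\section{Introduction}

\subsection{Motivation and Background}

A learner has black-box access to an unknown member of a known concept class
$C$. The class has been partitioned, and the learner must name the piece that
contains the target. Every query problem with a single correct answer has this
form, with $C$ as the promise. Write $\RP(C)$ and $\QP(C)$ for the randomized
and quantum query complexities of the partition $\Part$, and let $n$ be the
logarithm of the number of possible queries. Two basic theorems limit the
quantum advantage for Boolean concepts.

\begin{description}
\item[Any class, the finest partition:] For exact learning,
$\RP(C)=O(n\QP(C)^3)$ \cite{SG}. The optimal relation was recently determined
by Arunachalam, Gilani and Mande \cite{AGM}.
\item[The full class, any property:] If $C$ contains every concept, then
randomized and quantum complexities are again polynomially related
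\cite{BBCMW,ABKRT}.
\end{description}

Simon's problem \cite{Simon} shows that an exponential gap is possible in
between. At\i c\i{} and Servedio \cite{AS} asked when it occurs. They showed
that every class has partitions of all sizes with a polynomial relation, and
that some classes have large partitions with a superpolynomial gap. Counting
pieces therefore does not answer the question, and a structural criterion is
needed.

Later work supplied criteria of several kinds. A large speedup needs a large
class \cite{AB}. It is impossible if the function is sufficiently symmetric,
and there is a dichotomy for primitive symmetry groups \cite{AA,BCGKPW}.
Aaronson and Ben-David \cite{AB} fix a total function and characterize when
some promise gives it an exponential speedup. We consider the opposite
problem, in which the class is fixed and the partition is arbitrary. The
closest results are those of Ben-David \cite{BD}, who rules out large
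speedups on permutation-invariant promises over a fixed alphabet, and of
Huffstutler {\em et al.}~\cite{HKMP}, who sharpen this for Hamming slices and
also treat promises that can be checked with few queries.

Many classes are neither small, symmetric nor quickly checkable, but are
described by local constraints. Examples are monotone functions, Lipschitz
functions, models of a Horn formula and linear codes. Such classes are a
standard setting for classification theorems in classical learning
\cite{DJ,CV}, and they are the setting of this paper.

\subsection{Our Results}

A \emph{constraint language} $\Gamma$ is a set of relations on a finite
alphabet $A$. A \emph{$\Gamma$-class} is the solution set $C\subseteq A^N$ of
a conjunction of relations from $\Gamma$ and equalities, in which some
variables may be existentially quantified. A \emph{polymorphism} of $\Gamma$
is an operation on $A$ that preserves each of its relations when applied
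coordinatewise. An operation $g$ of arity at least three is a
\emph{near-unanimity operation} if it returns $a$ whenever all but at most one
of its arguments equal $a$. Put $n=\lceil\log_2N\rceil$, where $N\ge2$.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite constraint language over a finite alphabet.
\begin{enumerate}
\item[(i)] If $\Gamma$ has a near-unanimity polymorphism of arity $h+1$, then
every partition $\Part$ of every $\Gamma$-class $C$ satisfies
$\RP(C)=O(n\,\QP(C)^{6h+4})$.
\item[(ii)] If $\Gamma$ has no near-unanimity polymorphism, then for
infinitely many $N$ there are a $\Gamma$-class $C\subseteq A^N$ and a
two-piece partition $\Part$ with $\QP(C)=O(n\log n)$ and
$\RP(C)=\Omega(2^{n/8})$.
\end{enumerate}
The implied constants depend only on $\Gamma$ and $h$.
\end{theorem}

Thus the largest speedup that a language permits is either polynomial or
exponential. Barto \cite{Barto} proved that the existence of a near-unanimity
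polymorphism is decidable, so one can decide from $\Gamma$ which it is.

For Boolean concepts, Post's classification \cite{Post} makes the criterion
explicit. Case (i) holds exactly when all relations of $\Gamma$ can be written
in 2-CNF, or all can be written with unit clauses, implications $u\Rightarrow v$
and negative clauses, or all can be written with unit clauses, implications
and positive clauses. So no property of monotone functions, and no property of
triangle-free graphs, has a speedup beyond a polynomial and a factor of $n$.
The property need not have any symmetry. Horn clauses of width three already
permit an exponential speedup, and so do linear equations.

The classical simulation for total functions works by finding short
certificates. This approach cannot prove part (i). In
Theorem~\ref{thm:det} we give a class covered by (i) with $\RP(C)=O(n)$ whose
certificates, and hence deterministic query complexity, are of size
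$2^{\Omega(n)}$. Our simulation instead keeps a posterior distribution on
concepts and repeatedly lowers an algebraic substitute for polynomial degree.

The algebraic tools that we use come from the theory of constraint
satisfaction, chiefly from Barto, Kozik and Willard \cite{BKW} and Barto
\cite{Barto}. Near-unanimity is also known to govern a different query
problem, that of testing membership in a solution set \cite{CVY}. As far as we
know, it has not previously been connected with quantum speedups.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} proves part
(i) of Theorem~\ref{thm:main} and shows that randomness is needed.
Section~\ref{sec:gap} proves part (ii), and Section~\ref{sec:future} lists
open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning Preliminaries}

A concept is a string $x\in A^N$. A classical query $j\in[N]$ returns $x_j$.
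A quantum query applies $|j,b\rangle\mapsto|j,b+x_j\rangle$, with $A$
identified with a cyclic group. The quantities $\RP(C)$ and $\QP(C)$ are the
least worst-case numbers of queries with which the piece of $\Part$ containing
$x\in C$ can be found with probability at least $2/3$. Computation between
queries is free.

For a distribution $\nu$ on concepts, $\nu_j$ is the law of $x_j$. If $U$ is a
partial assignment, then $\nu(U)$ is the probability that $x$ extends $U$, and
$\nu^U$ is $\nu$ conditioned on this event. Total variation distance is
normalized to lie in $[0,1]$.

\subsection{Algebraic Preliminaries}

An \emph{algebra} is a set with some operations, and operations act
coordinatewise on products. A subset is \emph{closed} if it is preserved by
the operations, and the \emph{closure} of a set is the least closed set
containing it. Every $\Gamma$-class is closed under the polymorphisms of
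$\Gamma$. Conversely, every nonempty subset of $A^N$ that is closed under them
is a $\Gamma$-class \cite{Geiger}. An operation is \emph{idempotent} if
$g(a,\dots,a)=a$ for all $a$.

A \emph{congruence} is an equivalence relation compatible with the operations.
Congruences form a lattice under inclusion, written $\le$. The meet is the
intersection and the join is the transitive closure of the union. If all
operations are idempotent, then every congruence class is closed. For a
homomorphism $\pi$ and a congruence $\theta$ of its range, $\pi^{-1}(\theta)$
relates $x$ and $y$ when $\theta$ relates $\pi(x)$ and $\pi(y)$.

\section{Classes on which Every Partition has a Classical Simulation}
\label{sec:upper}

Part (i) of Theorem~\ref{thm:main} is a consequence of the following result.

\begin{theorem}\label{thm:upper}
Let $C\subseteq A^N$ be closed under a near-unanimity operation $g$ of arity
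$h+1$. Then every partition $\Part$ of $C$ satisfies
$\RP(C)=O(n\,\QP(C)^{6h+4})$, with a constant depending only on $|A|$ and $h$.
\end{theorem}

In this section all algebras are finite and have $g$ as their only operation.
Put $q=\QP(C)$; we may assume $q\ge1$. Let $f(x)$ be the $i$-th standard basis
vector of $\mathbb{R}^{|\Part|}$ when $x$ lies in the $i$-th piece.

\subsection{Known Results}

\begin{fact}[Hybrid argument \cite{BBBV}]\label{fact:hybrid}
For each $z\in C$ there are weights $w_z(j)\ge0$ of total $L=36q^2$ such that
$\sum_{j:\,x_j\ne z_j}w_z(j)\ge1$ for every $x\in C$ with $f(x)\ne f(z)$.
\end{fact}

Here $w_z(j)$ is $36q$ times the query magnitude of $j$, summed over the steps
of an optimal quantum algorithm run on $z$.

\begin{fact}[\cite{ABKRT}]\label{fact:deg}
A total Boolean function with quantum query complexity $Q$ has degree $O(Q^2)$
as a real polynomial.
\end{fact}

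\begin{fact}[\cite{BP,Mitschke}]\label{fact:nu}
An algebra with a near-unanimity operation has a distributive congruence
lattice. If $H$ is a closed subset of a product of such algebras, where the
operation has arity $h+1$, and a tuple $b$ agrees with some member of $H$ on
each set of at most $h$ coordinates, then $b\in H$.
\end{fact}

For closed sets $X\subseteq Y$, say that $X$ \emph{absorbs} $Y$ if $g$ returns
a member of $X$ whenever its arguments lie in $Y$ and all but at most one lie
in $X$.

\begin{theorem}[Barto, Kozik and Willard \cite{BKW}]\label{thm:bkw}
Let $B$ be a finite idempotent algebra, let $I$ be a finite nonempty set, and
let $X\subseteq Y\subseteq B^I$ be closed. Suppose that $X$ absorbs $Y$, that
$X$ projects onto $B$ in every coordinate, and that $Y$ contains all constant
tuples. Then $X$ contains a constant tuple.
\end{theorem}

\subsection{A Rank for Closed Classes}

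On the Boolean cube, a monomial of maximum degree keeps a function
nonconstant however the other variables are fixed. This observation underlies
a standard way to build decision trees \cite{Mid}. We develop a version of it
for closed classes, where it may be impossible to change one coordinate at a
time.

Call a meet-irreducible congruence $\theta$ of an algebra $E$, other than the
full relation, a \emph{feature}. Let $\hat\theta$ be the meet of all
congruences that are not below $\theta$. Since the congruence lattice is
finite and distributive, every congruence $\beta$ satisfies
\begin{equation}\label{eq:split}
\beta\not\le\theta\quad\Longleftrightarrow\quad\hat\theta\le\beta ,
\end{equation}
and $\beta$ is the join of those $\hat\theta$ that lie below it. By
\eqref{eq:split}, if a meet of congruences lies below $\theta$, then one of
them does. On the Boolean cube the features are the coordinates, and
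$\hat\theta$ relates strings that differ at most in the coordinate $\theta$.

\begin{lemma}\label{lem:power}
Let $K\subseteq E^I$ be closed and contain all constant tuples, and let
$\pi_i$ be its projections. For each feature $\Theta$ of $K$ there is an $i$
with $\ker\pi_i\le\Theta$. For any such $i$ we have
$\Theta=\pi_i^{-1}(\theta)$ for a feature $\theta$ of $E$, and
$\hat\Theta\le\pi_l^{-1}(\hat\theta)$ for every $l\in I$.
\end{lemma}

\begin{proof}
The kernels meet in the equality relation, so one of them is below $\Theta$.
As $\pi_i$ is onto, the congruences above $\ker\pi_i$ correspond to those of
$E$, which gives $\theta$. Take $(a,b)\in\hat\theta\setminus\theta$. The
constant tuples with values $a$ and $b$ are related by
$\pi_l^{-1}(\hat\theta)$ but not by $\Theta$. Now apply \eqref{eq:split}.
\end{proof}

\begin{definition}
Let $\beta_1,\dots,\beta_d$ be congruences of $E$. A
\emph{$(\beta_1,\dots,\beta_d)$-cube} is a map $c:\{0,1\}^d\to E$ such that
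$c(u)$ and $c(u')$ are $\beta_i$-related whenever $u,u'$ differ only in
position $i$. For a vector-valued function $F$ on $E$, put
$\partial F(c)=\sum_u(-1)^{|u|}F(c(u))$. The cube is \emph{nonzero for $F$} if
$\partial F(c)\ne0$.
\end{definition}

\begin{lemma}[Refinement]\label{lem:refine}
Let $c$ be a $(\beta_1,\dots,\beta_d)$-cube that is nonzero for $F$, and let
$i\le d$. There are a feature $\theta$ with $\hat\theta\le\beta_i$ and a cube
$c'$, nonzero for $F$, in whose list $\beta_i$ is replaced by $\hat\theta$.
Moreover $c'(u)$ is $\beta_i$-related to $c(u)$ for every $u$.
\end{lemma}

\begin{proof}
Take $i=d$. The set $K$ of all $(\beta_1,\dots,\beta_{d-1})$-cubes is a closed
subset of a power of $E$ and contains the constant cubes. Let $\Delta$ be the
congruence of $K$ relating cubes that are $\beta_d$-related at every vertex.
The two faces of $c$ in direction $d$ are $\Delta$-related and have different
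values of $\partial F$. They are joined by a path in $K$, each step of which
lies in some $\hat\Theta\le\Delta$. Some step changes $\partial F$.

Apply Lemma~\ref{lem:power} to the feature $\Theta$ of that step, obtaining
$\Theta=\pi_u^{-1}(\theta)$. The two ends of the step are
$\hat\theta$-related at every vertex, and we take them as the faces of $c'$.
Since $\Delta\not\le\Theta$ and $\Delta\le\pi_u^{-1}(\beta_d)$, we have
$\beta_d\not\le\theta$, that is, $\hat\theta\le\beta_d$. The last assertion
holds because the path stays in one class of $\Delta$.
\end{proof}

\begin{definition}
Let $E\subseteq C$ be nonempty and closed. A list
$S=(\theta_1,\dots,\theta_d)$ of features of $E$ is \emph{active} if some
$(\hat\theta_1,\dots,\hat\theta_d)$-cube is nonzero for $f$. For
$I\subseteq[d]$ put $\theta_I=\bigwedge_{i\in I}\theta_i$. Let $V_E(S)$ be the
real span of the indicator functions of the classes of all $\theta_I$ with
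$|I|\le h$. The \emph{rank} $\rk(E)$ is the largest dimension of $V_E(S)$ over
active lists $S$.
\end{definition}

The empty list is active and gives dimension one. If $f$ is nonconstant on
$E$, then refining a one-dimensional cube shows that $\rk(E)\ge2$. A nonzero
cube has a nonzero face in every direction. We may therefore delete repeated
features from an active list, and this does not change $V_E(S)$.

\begin{lemma}\label{lem:bound}
There is an integer $d_0=O(q^2)$ such that, for every $E$, each active list of
distinct features has length at most $d_0$. For such a list, the congruences
$\theta_I$ with $|I|\le h$ have at most $m:=(|A|(d_0+1))^h$ classes in total.
In particular $\rk(E)\le m=O(q^{2h})$.
\end{lemma}

\begin{proof}
Let $\eta_j$ be the kernel of the $j$-th coordinate on $E$, and let $c$ be a
nonzero cube for distinct features $\theta_1,\dots,\theta_d$. By
\eqref{eq:split}, the symbol $c(u)_j$ can depend on $u_i$ only if
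$\eta_j\le\theta_i$. This holds for at most $\kappa$ indices $i$, where
$\kappa$ is the number of partitions of $A$. A quantum query to $c(u)$ can
thus be made with $2\kappa$ queries to $u$. Some component of
$u\mapsto f(c(u))$ has nonzero alternating sum. It is a total Boolean function
of degree $d$ and quantum query complexity at most $2\kappa q$, so
Fact~\ref{fact:deg} gives $d=O(q^2)$.

Every feature lies above some $\eta_j$ and hence has at most $|A|$ classes.
There are at most $(d_0+1)^h$ sets $I$, which gives the second assertion.
\end{proof}

The next lemma is our substitute for the observation about monomials.

\begin{lemma}\label{lem:transport}
Let $S=(\theta_1,\dots,\theta_d)$ be active in $E$, with $d\ge1$ and
$\dim V_E(S)=\rk(E)$. Put $\sigma=\theta_{[d]}$. If a class $H$ of some
congruence $\gamma$ of $E$ meets every class of $\sigma$, then $f$ is
nonconstant on $H$.
\end{lemma}

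\begin{proof}
Let $c$ be a nonzero cube for $S$. For each $u$, choose $c'(u)\in H$ that is
$\sigma$-related to $c(u)$. Regard $\sigma$ as a closed set $K\subseteq E^2$.
The pair $(c,c')$ is a cube in $K$ for the congruences
\[
\beta_i=\pi_1^{-1}(\hat\theta_i)\wedge\pi_2^{-1}(\gamma),
\]
and it is nonzero for $f\circ\pi_1$. Refine each direction in turn. We obtain
features $\Phi_i$ of $K$ with $\hat\Phi_i\le\beta_i$ and a
$(\hat\Phi_1,\dots,\hat\Phi_d)$-cube $(b,b')$ such that
$\partial f(b)\ne0$ and $b'$ takes values in $H$.

If $\hat\Phi_i\le\ker\pi_1$, then $b$ is constant in direction $i$ and
$\partial f(b)=0$. Hence $\ker\pi_1\le\Phi_i$ for every $i$. By
Lemma~\ref{lem:power}, $\Phi_i=\pi_1^{-1}(\phi_i)$ for a feature $\phi_i$ of
$E$, and both $b$ and $b'$ are $(\hat\phi_1,\dots,\hat\phi_d)$-cubes. From
$\beta_i\not\le\Phi_i$ we get $\hat\theta_i\not\le\phi_i$, and so
$\phi_i\le\theta_i$ by \eqref{eq:split}.

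Suppose that $f$ is constant on $H$. Then $\partial f(b')=0$, so $b$ and $b'$
are the faces of a nonzero $(\hat\phi_1,\dots,\hat\phi_d,\sigma)$-cube.
Refining its last direction gives an active list
$S^+=(\phi_1,\dots,\phi_{d+1})$ with $\sigma\not\le\phi_{d+1}$. The space
$V_E(S^+)$ contains $V_E(S)$, because $\phi_i\le\theta_i$. It also contains a
function that is not constant on the classes of $\sigma$, whereas $V_E(S)$
does not. This contradicts the maximality of $\dim V_E(S)$.
\end{proof}

Let $\U$ be the set of partial assignments to at most $d_0$ coordinates,
including the empty one. Thus $\log|\U|=O(nq^2)$.

\begin{definition}
A tuple $(U_1,\dots,U_m)\in\U^m$ is a \emph{witness for $E$} if the following
holds. Whenever $z,y^1,\dots,y^m\in E$ and each $y^i$ extends $U_i$, there is
an $x\in E$ with $f(x)\ne f(z)$ that agrees with $z$ on every coordinate where
all the $y^i$ agree with $z$.
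\end{definition}

\begin{lemma}\label{lem:drop}
Suppose that $f$ is nonconstant on $E$. Let $\Omega\subseteq E$ be nonempty,
with closure $E'$. If every witness for $E$ has an entry that no member of
$\Omega$ extends, then $\rk(E')<\rk(E)$.
\end{lemma}

\begin{proof}
Suppose that $\rk(E')\ge\rk(E)$. Let $S'=(\theta'_1,\dots,\theta'_d)$ be an
active list attaining $\rk(E')$. Its cube is also a cube in $E$, for the
congruences $\beta_i$ of $E$ generated by the $\hat\theta'_i$. Refinement
gives an active list $S=(\theta_1,\dots,\theta_d)$ in $E$ with
$\beta_i\not\le\theta_i$. Then $\hat\theta'_i$ is not contained in
$\theta_i$, so \eqref{eq:split}, applied in $E'$, gives
$\theta_i|_{E'}\le\theta'_i$.

It follows that the restriction of $V_E(S)$ to $E'$ contains $V_{E'}(S')$.
Comparing dimensions, we see that $\dim V_E(S)=\rk(E)\ge2$ and that
restriction to $E'$ is injective on $V_E(S)$. In particular $E'$ meets every
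class of every $\theta_I$ with $|I|\le h$. Delete repetitions from $S$, and let
$\sigma$ be the meet of its features.

For each such $I$, choose one member of $\Omega$ from each class of $\theta_I$
that $\Omega$ meets. By Lemma~\ref{lem:bound} the chosen concepts can be
listed, with repetitions, as $x^1,\dots,x^m$. Their closure has the same image
as $E'$ in every $E/\theta_I$, namely the whole quotient. By
Fact~\ref{fact:nu}, applied in $\prod_iE/\theta_i$, their closure meets every
class of $\sigma$.

Choose a set $J$ of at most $d_0$ coordinates such that each $\theta_i$ lies
above $\eta_j$ for some $j\in J$, and let $U_i=x^i|_J$. Given $z$ and
extensions $y^i\in E$ of the $U_i$, let $H$ consist of the members of $E$ that
agree with $z$ wherever all the $y^i$ do. This is a congruence class, and so
it is closed. It contains each $y^i$, which is $\sigma$-related to $x^i$.
Hence $H$ meets every class of $\sigma$, and $f$ is nonconstant on $H$ by
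Lemma~\ref{lem:transport}. Thus $(U_1,\dots,U_m)$ is a witness all of whose
entries are extended in $\Omega$, a contradiction.
\end{proof}

\subsection{A Common Center for Conditional Distributions}

Fact~\ref{fact:hybrid} is useful when many concepts are close to one concept
$z$. The following lemma supplies such a $z$ for all witnesses at once. The
reduction to boundedly many tree vertices in its proof follows an idea from
\cite{BKW}.

Put $\delta=1/(2h)$. Given a distribution $\nu$ on $E$ and $U\in\U$ with
$\nu(U)>0$, let $G_U$ be the set of coordinates $j$ for which $\nu_j$ and
$\nu^U_j$ are within total variation distance $\delta$. Note that
$G_\emptyset=[N]$.

\begin{lemma}\label{lem:center}
There is a $z\in E$ such that, for every $U\in\U$ with $\nu(U)>0$, some
$z^U\in E$ extends $U$ and agrees with $z$ on all of $G_U$.
\end{lemma}

\begin{proof}
Consider finite trees in which each vertex $v$ is labeled by an assignment
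$U(v)\in\U$ of positive probability, and each edge $vv'$ is labeled by a
coordinate in $G_{U(v)}\cap G_{U(v')}$. A \emph{filling} gives each vertex a
concept $x^v\in E$ so that the two ends of each edge agree at its label. It
\emph{satisfies} $v$ if $x^v$ extends $U(v)$, and it is a \emph{solution} if it
satisfies every vertex. Applying $g$ to $h+1$ fillings gives a filling, and
this filling satisfies each vertex that all but at most one of them satisfy.

We first show that every tree has a solution. Let $Z$ be a nonempty set of at
most $h$ vertices, and take the smallest subtree containing it. Its leaves lie
in $Z$, so the degrees of the vertices of $Z$ in it sum to at most $2h-2$.
Give $v\in Z$ the distribution $\nu^{U(v)}$, and give the other vertices of the
subtree the distribution $\nu$. The distributions at the ends of an edge
labeled $j$ can be coupled so that they disagree at $j$ with probability at
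most $\delta$ times the number of ends in $Z$. These couplings can be glued
along the subtree. The probability of any disagreement is then at most
$(2h-2)\delta<1$. So the subtree has a filling that satisfies $Z$, and copying
concepts outward extends it to the whole tree. For a larger set $Z$, omit
$h+1$ of its vertices in turn, use induction on $|Z|$, and apply $g$.

Let $P_U$ be the set of concepts that occur at the root of a solution of every
rooted tree with root label $U$. Identifying the roots of two trees intersects
their sets of root concepts. As $E$ is finite, $P_U$ is the set of root
concepts of a single tree $T_U$, and in particular it is nonempty. Constant
assignments are fillings, so $P_U$ is closed and absorbs $E$. For $j\in G_U$,
join the roots of $T_U$ and $T_\emptyset$ by an edge labeled $j$. Taking either
end as the root shows that $P_U$ and $P_\emptyset$ have the same projection on
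coordinate $j$.

Put $B=P_\emptyset$ and $I=\{(U,j):\nu(U)>0,\ j\in G_U\}$. Let $X$ consist of
the tuples $(b^{U,j})\in B^I$ such that
\[
\text{for every $U$ there is an $x\in P_U$ with $x_j=(b^{U,j})_j$ for all
$j\in G_U$.}
\]
Define $Y$ in the same way, with $x\in E$ in place of $x\in P_U$. Both sets are
closed, $X$ absorbs $Y$, and $Y$ contains all constant tuples. The equality of
projections just proved shows that $X$ projects onto $B$ in every coordinate.
By Theorem~\ref{thm:bkw}, $X$ contains a constant tuple. Its value is the
required $z$.
\end{proof}

\subsection{A Classical Learning Algorithm}

The learner will make every witness improbable. It measures its progress by
\[
\Psi_E(\nu)=\sum_{(U_1,\dots,U_m)}\ \prod_{i=1}^m\nu(U_i)^{1/(2m)},
\]
where the sum ranges over the witnesses for $E$. Always
$\Psi_E(\nu)\le|\U|^m$.

\begin{lemma}\label{lem:progress}
For every distribution $\nu$ on $E$ there is a coordinate $j$ such that the
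posterior $\nu'$, after $x_j$ is observed for $x$ drawn from $\nu$, satisfies
\[
\mathbb{E}\,\Psi_E(\nu')\le\Bigl(1-\frac{\delta^2}{2mL}\Bigr)\Psi_E(\nu).
\]
\end{lemma}

\begin{proof}
Take $z$ and the $z^U$ from Lemma~\ref{lem:center}, and choose $j$ with
probability $w_z(j)/L$. Terms of $\Psi_E$ that are zero remain zero, so fix a
witness whose term is positive. Apply the definition of a witness with
$y^i=z^{U_i}$. We obtain $x$ with $f(x)\ne f(z)$ that agrees with $z$ on
$\bigcap_iG_{U_i}$. By Fact~\ref{fact:hybrid}, $j$ lies outside this
intersection with probability at least $1/L$.

If the answer is $a$, then $\nu'(U)=\nu(U)\nu^U_j(a)/\nu_j(a)$. For fixed $j$,
the term is therefore multiplied in expectation by
\[
\sum_a\nu_j(a)^{1/2}\prod_{i=1}^m\nu_j^{U_i}(a)^{1/(2m)}
\le\frac1m\sum_{i=1}^m\sum_a\sqrt{\nu_j(a)\,\nu_j^{U_i}(a)},
\]
where we used the inequality of arithmetic and geometric means. Each inner sum
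is at most $1$. If $j\notin G_{U_i}$, then the $i$-th is at most
$\sqrt{1-\delta^2}\le1-\delta^2/2$. Summing over witnesses proves the bound on
average over $j$, and hence for some $j$.
\end{proof}

Put $\tau=1/(10m|\U|)$, and let $T$ be the least integer with
\[
|\U|^m\Bigl(1-\frac{\delta^2}{2mL}\Bigr)^T\le\frac{\sqrt\tau}{10m}.
\]
Then $T=O(m^2L\log|\U|)$.

\begin{algorithm}[ht]
\caption{Learning $\Part$ when the target is drawn from a known distribution
$\nu$ on $C$.}\label{alg:learn}
\begin{algorithmic}[1]
\STATE $E\leftarrow$ the closure of the support of $\nu$.
\WHILE{$f$ is nonconstant on $E$}
\FOR{$T$ steps}
\STATE Query a coordinate given by Lemma~\ref{lem:progress}. Give up if the
answer has probability zero under $\nu$; otherwise condition $\nu$ on it.
\ENDFOR
\STATE Give up if $\Psi_E(\nu)\ge\sqrt\tau$.
\STATE Discard every concept that extends some $U\in\U$ with $\nu(U)<\tau$, and
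condition $\nu$ on the remaining concepts.
\STATE $E\leftarrow$ the closure of the support of $\nu$.
\ENDWHILE
\STATE Output the piece of $\Part$ that contains $E$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By the minimax principle, it is enough to show that Algorithm~\ref{alg:learn}
has error at most $1/3$ and the stated cost for every initial distribution.
Call an iteration of the outer loop a phase.

If $\Psi_E(\nu)<\sqrt\tau$, then every witness has an entry $U$ with
$\nu(U)<\tau$. The discarding step removes all extensions of this entry. It
removes total probability at most $\tau|\U|=1/(10m)$, so some concepts remain.
By Lemma~\ref{lem:drop}, each completed phase lowers $\rk(E)$. There are
therefore at most $m$ phases, and the number of queries is at most
\[
mT=O(m^3L\log|\U|)=O(nq^{6h+4}).
\]

Conditioned on the answers so far and on the target not having been discarded,
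the target has distribution $\nu$. Consider a phase that starts in this
situation. By Lemma~\ref{lem:progress} and Markov's inequality, it gives up
with probability at most $1/(10m)$. It discards the target with probability at
most $1/(10m)$. If neither event ever occurs, the output is correct. The total
error is at most $1/5$.
\end{proof}

\subsection{Discussion}

The use of the minimax principle makes the final learner randomized. This
cannot be avoided. The Boolean relations $u\Rightarrow v$ and
$\neg(u\wedge v\wedge w)$ are preserved by the near-unanimity operation that
returns $1$ when at least three of its four arguments are $1$.

\begin{theorem}\label{thm:det}
These two relations define classes, for infinitely many $N$, with two-piece
partitions for which $\RP(C)=O(n)$ but some concept has no certificate shorter
than $2^{\Omega(n)}$. In particular the deterministic query complexity is
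$2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Let $r$ be a large prime, and write $s_i$ for the $i$-th binary digit of
$s\in\F_r$, where $1\le i\le\lceil\log_2r\rceil$. Use variables $t_s$ and
$z_{i,v,b}$, for $v\in\F_r^2$ and $b\in\{0,1\}$. Impose
$t_s\Rightarrow z_{i,v,s_i}$ for all $s,i,v$. For distinct $v,v'$ on a line of
slope $s$, also impose
$\neg(t_s\wedge z_{i,v,1-s_i}\wedge z_{i,v',1-s_i})$. The property to be
decided is whether some $t_s$ equals $1$.

If $t_s=1$, then for each $i$ we have $z_{i,v,1}=s_i$ for all but a $1/r$
fraction of the points $v$. Reading these bits at a random $v$ recovers $s$
with probability $1-o(1)$, and one more query checks $t_s$. This takes $O(n)$
queries and never accepts wrongly.

Now take the concept in which every $t$-variable is $0$ and every $z$-variable
is $1$, and fix fewer than $\sqrt r$ of its coordinates. There is a slope $s$
such that $t_s$ is not fixed and no two distinct points named by fixed
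coordinates lie on a line of slope $s$. Set $t_s$, all $z_{i,v,s_i}$ and the
fixed $z$-variables to $1$, and set everything else to $0$. This concept
satisfies the constraints, agrees with the fixed coordinates, and lies in the
other piece. Finally, $N=O(r^2\log r)$.
\end{proof}

\section{Classes with an Exponential Quantum-Classical Gap}\label{sec:gap}

We now prove part (ii) of Theorem~\ref{thm:main}. Let $\mathbf A$ be the
algebra on $A$ whose operations are all the idempotent polymorphisms of
$\Gamma$. Let $\V$ be the variety it generates. The finite members of $\V$ are
the homomorphic images of closed subsets of finite powers of $\mathbf A$, and
its finitely generated free algebras are finite. A variety is called
distributive, or modular, if the congruence lattices of all its members are.

\subsection{Known Results and Two Obstructions}

\begin{theorem}[Barto \cite{Barto}]\label{thm:barto}
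If $\Gamma$ is finite and $\V$ is distributive, then $\Gamma$ has a
near-unanimity polymorphism.
\end{theorem}

\begin{fact}[Day \cite{Day}]\label{fact:day}
A variety is modular if it has a chain of terms in variables $(x,y,z,w)$,
starting with $x$ and ending with $w$, in which consecutive terms alternately
agree under the substitution $(x,y,y,w)$ and agree under both substitutions
$(x,x,y,y)$ and $(x,y,y,x)$.
\end{fact}

\begin{fact}[\cite{Jonsson,FM}]\label{fact:affine}
If $\V$ is modular but not distributive, then it contains a finite algebra
with more than one element whose operations are affine maps with respect to an
abelian group structure.
\end{fact}

This is a standard consequence of commutator theory. The congruence lattice of
the free algebra on three generators contains a diamond. A quotient of that
algebra therefore has a nontrivial abelian congruence. By idempotence its
classes are abelian subalgebras, and abelian algebras in a modular variety are
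affine.

\begin{definition}
A \emph{switch} consists of a finite algebra $F\in\V$, elements $0,1\in F$, a
closed relation $\rho\subseteq F^3$ and a map $\chi:F\to\{0,1\}$ with
$\chi(0)=0$ and $\chi(1)=1$. We require that $\rho$ contain
\begin{equation}\label{eq:six}
(0,0,0),\ (0,0,1),\ (0,1,0),\ (0,1,1),\ (1,0,0),\ (1,1,1),
\end{equation}
and that $(1,u,v)\in\rho$ imply $\chi(u)=\chi(v)$.
\end{definition}

In other words, the first coordinate turns an equality constraint on or off.
Switches are a form of the pentagons of \cite{BCV,Oprsal}, where the following
case distinction originates. We include its short proof.

\begin{lemma}\label{lem:cases}
If the finite language $\Gamma$ has no near-unanimity polymorphism, then $\V$
contains a switch, or an algebra on a nonzero vector space $\F_p^e$, with $p$
prime, all of whose operations are linear.
\end{lemma}

\begin{proof}
Let $F$ be free on two generators $0,1$, and let $\rho$ be the closure of
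\eqref{eq:six}. The graph $\{(u,v):(1,u,v)\in\rho\}$ is symmetric. If $0$ and
$1$ lie in different components, let $\chi$ indicate the component of $1$.
This gives a switch.

Otherwise a path from $0$ to $1$ gives terms $s_1,\dots,s_l$ satisfying the
identities
\begin{align*}
s_i(x,x,x,x,y,y)&=y, & s_i(x,y,x,y,x,y)&=s_{i+1}(x,x,y,y,x,y),\\
s_1(x,x,y,y,x,y)&=x, & s_l(x,y,x,y,x,y)&=y.
\end{align*}
Put $a_i=s_i(y,y,z,z,x,w)$ and $b_i=s_i(y,z,y,z,x,w)$. These two terms agree
when $y=z$, and both become $x$ under $(x,y,y,x)$. Under $(x,x,y,y)$ we have
$a_1=x$, $b_i=a_{i+1}$ and $b_l=y$. Thus $x,x,a_1,b_1,\dots,a_l,b_l,w$ is a
chain as in Fact~\ref{fact:day}, and $\V$ is modular.

By Theorem~\ref{thm:barto}, $\V$ is not distributive, so
Fact~\ref{fact:affine} gives an affine algebra $M$. Its operations are
idempotent, so they fix zero and are additive. For a prime $p$ dividing $|M|$,
the quotient $M/pM$ is the required algebra.
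\end{proof}

In both cases the quantum learner will use Fourier sampling, as in Simon's
algorithm \cite{Simon}. From now on $r$ is a large prime.

\begin{lemma}\label{lem:slope}
Suppose that a function on $\F_r^2$ has the form $w(a,b)=\phi(b-sa)$, and that
$\phi$ takes no value more than $3r/4$ times. Then $O(1)$ quantum queries to
$w$ find $s$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Prepare $r^{-1}\sum_{a,b}|a,b\rangle|w(a,b)\rangle$, apply the Fourier
transform over $\F_r^2$ to the first register, and measure it. The state is
invariant under translation by $(1,s)$, so the outcome $(\alpha,\beta)$
satisfies $\alpha+s\beta=0$. The outcome $(0,0)$ has probability
$\sum_y\Pr[\phi=y]^2\le3/4$. Any other outcome determines $s$. Repeat a
constant number of times.
\end{proof}

\subsection{A Gap from a Switch}

It is easy to make a switch $t_s$ force a function to be constant on lines of
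slope $s$. The difficulty is that the function might then be nearly constant
and reveal nothing about $s$. We use a long sequence of functions that changes
slowly from all zeros to all ones. One of them must be balanced, and a
balanced one can be found by binary search.

\begin{lemma}\label{lem:switch}
Given a switch, there are a closed class $C\subseteq F^N$ with
$N=\Theta(r^4)$ and a two-piece partition with
$\QP(C)=O(\log r\log\log r)$ and $\RP(C)=\Omega(\sqrt r)$.
\end{lemma}

\begin{proof}
A \emph{site} is a triple $v=(\ell,a,b)$ with $a,b\in\F_r$ and an integer
\emph{layer} $0\le\ell\le r^2$. For $s\in\F_r$, define the \emph{$s$-cell} of
$v$ to be the pair $(c,e)$, where
\[
c=(b-sa-s^2\ell)\bmod r\in\{0,\dots,r-1\},\qquad
e=\lfloor(\ell+c)/r\rfloor .
\]
Then $|e/r-\ell/r^2|\le1/r$. Also $e=0$ on the first layer and $e=r$ on the
last. Two distinct sites share an $s$-cell for at most two values of $s$.
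Indeed, if they ever share one, then their layers differ by less than $r$, so
equality of their values $c$ is a nontrivial equation of degree at most two
in $s$.

A concept has a coordinate $t_s$ for each $s\in\F_r$ and a coordinate $z_v$ for
each site. We require $z_v=0$ on the first layer, $z_v=1$ on the last layer,
and $(t_s,z_u,z_v)\in\rho$ whenever $u$ and $v$ share an $s$-cell. The
resulting class is closed, by idempotence. Accept a concept if some $t_s$
equals $1$.

\emph{Quantum upper bound.} Suppose that $t_s=1$. Then $\chi(z_v)$ is constant
on each $s$-cell, so on each layer it is a function of $b-sa$. Let $\mu_\ell$
be its mean on layer $\ell$. We have $\mu_0=0$ and $\mu_{r^2}=1$. Exactly one
value of $c$ changes its $e$ from one layer to the next, so
$|\mu_{\ell+1}-\mu_\ell|\le1/r$.

Maintain an interval of layers whose left end has mean below $7/16$ and whose
right end has mean above $9/16$. Estimate the mean of its middle layer to
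within $1/16$ by sampling. Stop if the estimate lies in $[3/8,5/8]$, and
otherwise continue with the appropriate half. For $r>8$ the ends cannot become
adjacent. So within $O(\log r)$ steps we stop at a layer with mean in
$[1/4,3/4]$. Using $O(\log\log r)$ samples per step, all estimates are accurate
with probability at least $9/10$. Apply Lemma~\ref{lem:slope} to this layer,
query $t_s$ for the slope it returns, and accept if the answer is $1$. Reject
if no layer or no slope is found. This algorithm never accepts wrongly.

\emph{Classical lower bound.} In the rejecting distribution, all $t_s$ are $0$,
and the $z_v\in\{0,1\}$ are independent with $\Pr[z_v=1]=\ell/r^2$. In the
accepting distribution, choose $s$ uniformly, set $t_s=1$, and set the other
switches to $0$. Give all sites of each $s$-cell $(c,e)$ a common value in
$\{0,1\}$, equal to $1$ with probability $e/r$, independently for different
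cells. Both distributions are supported on $C$, by \eqref{eq:six}.

Consider a decision tree making $k$ distinct queries. Couple its two runs using
independent uniform numbers $\xi_1,\dots,\xi_k\in[0,1]$. If the $i$-th query is
a site, the rejecting run answers $1$ when $\xi_i<\ell/r^2$. If the site is in
a new cell, the accepting run answers $1$ when $\xi_i<e/r$. The rejecting run
is independent of $s$. The runs can differ only if the rejecting run queries
$t_s$, or queries two sites in one $s$-cell, or has some $\xi_i$ between the
two thresholds. These events have probabilities at most $k/r$, $k^2/r$ and
$k/r$. Distinguishing the distributions with advantage $1/3$ thus requires
$k=\Omega(\sqrt r)$.
\end{proof}

\subsection{A Gap from a Linear Code}

Here the partition must be defined on every word of a linear code. We accept a
union of subspaces and put tests for those subspaces among the coordinates of
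the code. Unions of subspaces were studied for parity decision trees in
\cite{CGS}, and Gavinsky \cite{Gav} uses linear tests to obtain a total
function with an exponential quantum advantage in communication.

\begin{lemma}\label{lem:linear}
For each fixed prime $p$ and all large primes $r$, there are a linear code
$C\subseteq\F_p^N$ with $N=\Theta(r^4)$ and a two-piece partition with
$\QP(C)=O(1)$ and $\RP(C)=\Omega(\sqrt r)$.
\end{lemma}

\begin{proof}
Put $D=\lceil r^{2/3}\rceil$ and $k=\lfloor\sqrt r/4\rfloor$. Choose linear
forms $\lambda_c$ on $\F_p^D$, for $c\in\F_r$, such that:
\begin{enumerate}
\item[(a)] for each $\xi\ne0$, no value occurs more than $3r/4$ times among the
$\lambda_c(\xi)$;
\item[(b)] any $k$ of the $\lambda_c$ are linearly independent.
\end{enumerate}
For random forms these conditions fail with probabilities at most
$p^{D+1}e^{-r/8}$ and $(pr)^kp^{-D}$, both of which tend to zero.

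Let $W$ be the space of all functions $\F_r^2\to\F_p$. Let $V_s\subseteq W$
consist of the functions $(a,b)\mapsto\lambda_{b-sa}(\xi)$, for
$\xi\in\F_p^D$. By (a), $\dim V_s=D$. A function invariant along two different
directions is constant, so (a) also gives $V_s\cap V_{s'}=\{0\}$ for $s\ne s'$.

For each $s$, choose $r^3$ independent uniform linear forms on $W$ that vanish
on $V_s$, and call them the \emph{$s$-tests}. The codeword of $w\in W$ lists its
$r^2$ values and the values of all the tests. Thus $N=r^2+r^4$, and each
coordinate is a linear form on $W$. With probability $1-o(1)$ the following
hold for every $s$:
\begin{enumerate}
\item[(c)] on each $w\notin V_s$, at least a quarter of the $s$-tests are
nonzero;
\item[(d)] a linear combination of at most $k$ coordinates that uses no
$s$-test, and has a nonzero coefficient on some other test, does not vanish
identically on $V_s$.
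\end{enumerate}
Indeed, (c) fails with probability at most $rp^{r^2}e^{-r^3/8}$. For (d), the
restriction of an $s'$-test to $V_s$ is a uniform linear form, since
$V_s\cap V_{s'}=\{0\}$. Each combination therefore vanishes with probability
$p^{-D}$, and the union bound gives $r(pN)^kp^{-D}=o(1)$. Fix tests satisfying
(c) and (d), and accept the codewords of $\bigcup_sV_s$.

\emph{Quantum upper bound.} Run the algorithm of Lemma~\ref{lem:slope} on $w$,
and let $s$ be its output, or an arbitrary slope if it has none. Query a
constant number of random $s$-tests and accept if they all vanish. The zero
word is always accepted. A nonzero word of some $V_s$ is accepted with
probability at least $9/10$, by (a). Any other word is rejected with
probability at least $2/3$, by (c).

\emph{Classical lower bound.} Compare a uniform member of $W$, which lies in
the rejecting piece with probability $1-o(1)$, with a uniform member of $V_s$
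for uniform $s$. Fix $k$ distinct coordinates. Call $s$ \emph{bad} if they
include an $s$-test or two points on a line of slope $s$. At most $k^2\le r/16$
slopes are bad. For any other $s$, the $k$ coordinates are linearly independent
on $V_s$ by (b) and (d). In particular they are independent on $W$.

Each leaf of a decision tree making exactly $k$ distinct queries is therefore
reached with probability $p^{-k}$ under the first distribution, and with
probability at least $\frac{15}{16}p^{-k}$ under the second. The tree
distinguishes them with advantage at most $1/16$. Hence $\RP(C)>k$.
\end{proof}

\subsection{Returning to the Constraint Language}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Apply Lemma~\ref{lem:cases}. If there is a switch, use the class of
Lemma~\ref{lem:switch}. Otherwise use $e$ independent codewords of the code in
Lemma~\ref{lem:linear}, written in parallel as a string over $\F_p^e$, and
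partition according to the first. This class is closed under all linear
operations. Its lower bound follows by setting the other codewords to zero. In
either case we have a fixed finite algebra $M\in\V$, a closed class
$C_0\subseteq M^{N_0}$ with $N_0=\Theta(r^4)$, and a partition with the stated
quantum and classical bounds.

Write $M=\psi(M')$, where $M'\subseteq A^t$ is closed and $\psi$ is a
homomorphism. Let $C_1\subseteq A^{tN_0}$ be the coordinatewise preimage of
$C_0$, with the induced partition. A quantum query to the image costs $2t$
queries to a member of $C_1$. Fixing one preimage of each element of $M$ shows
that the classical lower bound is preserved.

The class $C_1$ is closed under all idempotent polymorphisms of $\Gamma$. By
\cite{Geiger}, it can be defined using $\Gamma$ together with constraints of
the form $v=a$, for $a\in A$. Introduce a new free variable $v_a$ for each
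$a\in A$, and replace every constraint $v=a$ by $v=v_a$. This defines a
$\Gamma$-class $C$. Its members with $v_a=a$ for all $a$ are exactly the members
of $C_1$ with these symbols appended. Put all its other members in the
rejecting piece. The quantum learner needs only $|A|$ additional queries, and
the classical lower bound still holds. Since $N=\Theta(r^4)$, we obtain
$\QP(C)=O(n\log n)$ and $\RP(C)=\Omega(2^{n/8})$.
\end{proof}

\section{Future Work}\label{sec:future}

We have not tried to optimize the exponent $6h+4$. Must it grow with the arity
of the near-unanimity operation, and is the factor $n$ necessary?
Algorithm~\ref{alg:learn} is economical only in queries, and it would be
interesting to make it efficient in time for natural classes. Finally, our
dichotomy is for finite languages. The constructions of Section~\ref{sec:gap}
need only the failure of distributivity, and the simulation needs a
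near-unanimity operation. Infinite languages can fall between these two
conditions. Does distributivity alone rule out superpolynomial speedups?

\end{document}
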